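# Learning with n memory states needs exactly n − 2 U-shapes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning from positive data; U-shaped learning; bounded memory states

## Abstract

A learner makes a *U-shape* when it abandons a correct conjecture and later returns to a correct one. In Bounded Memory State (BMS) learning, a learner knows only its current datum and one of finitely many states. U-shapes are known to be unnecessary with two states. Case and Kötzing showed that some class learnable with three states forces a U-shape on every learner with a bounded number of states.

We determine, for every number of states, *how many* U-shapes can be forced. For each $n\ge 2$, every class learnable with $n$ states is learnable with boundedly many states and at most $n-2$ U-shapes per text. This bound is optimal: some class learnable with $n$ states forces $n-2$ U-shapes on every learner with a bounded number of states, even if only behaviorally correct convergence is required. Hence each additional U-shape increases learning power, and no bounded amount of memory can replace it.

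We also show that this hierarchy needs neither partial learners nor infinite languages. A linear time learner with $2d+1$ states learns a class of languages of size at most $2d+1$ which forces $d$ U-shapes.

## 1. Introduction

Section 1.1 gives the background on U-shaped learning. Section 1.2 describes our two techniques and their origins. Section 1.3 states the results.

### 1.1. U-shaped learning

In Gold's model [9], a learner reads an enumeration of a language and has to converge to a grammar for it. Motivated by the learning curves of children, a line of research asks whether a learner must sometimes give up a correct grammar on its way to success; see [2] for a survey. The answer depends on the criterion. U-shapes can be avoided in explanatory learning [1] and in iterative learning [7]. They cannot be avoided in behaviorally correct learning [1,8] or in vacillatory learning [4].

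Carlucci, Case, Jain and Stephan [3] introduced BMS-learning and showed that U-shapes are unnecessary for one or two states. Answering a question from that paper, Case and Kötzing [6, Theorem 3.3] proved

$$\mathbf{TxtBMS}_3\mathbf{Ex}\setminus\bigcup_{m>0}\mathbf{NUTxtBMS}_m\mathbf{Ex}\neq\emptyset. \tag{1}$$

If a learner need only use finitely many states on each single text for a target, U-shapes become unnecessary again [6, Corollary 3.6]. Kötzing and Seidel [11] mapped many further restrictions in that setting. Bounded memory has also been studied recently for language generation and approximate identification [10].

To our knowledge, (1) is the strongest lower bound so far for a bounded number of states. It leaves open whether a single U-shape always suffices, and also whether the number of U-shapes can be bounded at all.

### 1.2. Presented techniques

Our lower bounds use *ranks* (Section 2.2). We classify data by the state transitions they cause in a given learner, and we assign roles to the data according to their positions within these classes. Data which the learner cannot tell apart thereby receive different roles. This develops an idea of Case and Kötzing [6, Definition 3.1], who single out the data on which a learner first reaches a state. Ranks are computable only where the given learner is defined. We therefore introduce them in layers, with each layer forcing the learner to be defined on the next.

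Our upper bound uses *synchronized conjectures* (Section 2.3). We first remove cycles from the learner, as in [6, Lemma 3.4] and [11, Lemma 4.1], while keeping the number of states bounded. We then replace conjectures by programs that test the learner on the elements they enumerate, a common way of removing U-shapes (compare [1,3,7]). Our version links the conjectures issued in one state, so that each U-shape costs a state change. A further test in the start state saves one more U-shape and makes the bound exact.

### 1.3. Memory-limited learning results

Let $u(n)$ be the least $k$ such that every class learnable with $n$ states is learnable with some bounded number of states and at most $k$ U-shapes per text. The results above say that $u(1)=u(2)=0$ and $u(3)\ge1$. Our main result, Theorem 3.1, is that

$$u(n)=n-2\qquad\text{for all }n\ge2.$$

The lower bound (Theorem 3.2) is witnessed by infinite languages and holds against behaviorally correct learners. Its first case implies (1). The upper bound (Theorem 3.3) uses at most $3\cdot n!$ states.

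Theorem 4.1 strengthens (1) in a second direction. Its first case shows that (1) is witnessed by a total, linear time learner and by languages with at most three elements.

## 2. Mathematical preliminaries

For computability theory we refer to [12]. We fix an acceptable numbering $\varphi$ and let $W_e=\mathrm{dom}(\varphi_e)$ be the $e$-th computably enumerable (ce) set. The finite set $W_e^s$ is the part of $W_e$ enumerated within $s$ steps.

We use Kleene's Recursion Theorem (KRT) in the following form: if the sets $X_e$ are uniformly ce, then $W_e=X_e$ for infinitely many $e$. We also use the following form of the 1-1 Operator Recursion Theorem (ORT) [5]: if the sets $X_{j,z}$ are uniformly ce, then there is a 1-1 total function $g=\varphi_j$ with $W_{g(z)}=X_{j,z}$ for all $z$.

The set of finite sequences over $X$ is $\mathrm{Seq}(X)$. Juxtaposition denotes concatenation, and $T[t]$ is the initial segment of $T$ of length $t$. The symbol $\#$ is a *pause*, and $\mathrm{content}(T)$ is the set of numbers occurring in $T$. A *language* is a ce set. A *text* for $L$ is an infinite sequence over $\mathbb N\cup\{\#\}$ with content $L$.

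### 2.1. Computability-theoretic learning

We use the model of [3,6]. A *learner* has a finite set $Q$ of states, a start state $0$, an initial conjecture in $\mathbb N\cup\{?\}$, and a partial computable transition function

$$M:Q\times(\mathbb N\cup\{\#\})\to(\mathbb N\cup\{?\})\times Q.$$

If $M(q,x)=(e,p)$, then on reading $x$ in state $q$ the learner moves to state $p$. It *issues* the conjecture $e$ if $e\neq\,?$, and otherwise its previous conjecture stays in force. It *ignores* $x$ in $q$ iff $M(q,x)=(?,q)$.

When $M$ reads $\sigma$ starting in $q$, we write $\mathrm{st}_M(q,\sigma)$ for the state reached and $\mathrm{out}_M(q,\sigma)$ for the last conjecture issued in these steps. If there is none, then $\mathrm{out}_M(q,\sigma)=\,?$ and $M$ is *silent* on $\sigma$ from $q$. We use this word for infinite sequences as well, and we omit $q$ if it is the start state. The *current conjecture* $M^*(\sigma)$ is $\mathrm{out}_M(\sigma)$ if this is a number, and the initial conjecture otherwise.

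The learner $M$ **Bc**-*learns* $L$ iff, for every text $T$ for $L$, it is defined on all $T[t]$ and $M^*(T[t])$ is an index for $L$ for almost all $t$. It **Ex**-*learns* $L$ iff, in addition, $M^*(T[t])$ is always eventually constant. For $\delta\in\{\mathbf{Ex},\mathbf{Bc}\}$, the collection of classes $\delta$-learnable with at most $n$ states is $\mathbf{TxtBMS}_n\delta$.

**Definition 2.1.** Let $M$ learn $L$ and let $T$ be a text for $L$. A *U-shape* of $M$ on $T$ is a number $t$ such that $M^*(T[t])$ is an index for $L$ and $M^*(T[t+1])$ is not. The prefix $\mathbf U_k$ on a criterion requires at most $k$ U-shapes on each text for each member of the class.

Thus $\mathbf U_0$ is non-U-shapedness, $\mathbf{NU}$. We will force silence with the following observation.

**Lemma 2.2.** *Suppose $N$ **Bc**-learns two different languages with texts $\sigma X$ and $\sigma'X$, and $\mathrm{st}_N(\sigma)=\mathrm{st}_N(\sigma')=r$. Then $N$ is silent on $X$ from $r$.*

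**Proof.** Otherwise the current conjectures on the two texts would agree from some point on. □

### 2.2. Ranks of data

Fix a learner $N$ and a computable partition of $\mathbb N$ into finitely many *kinds*. We call $N$ *total on* $G\subseteq\mathbb N$ iff it is defined on all of $\mathrm{Seq}(G)$. In that case, let $Q(G)=\{\mathrm{st}_N(\sigma)\mid\sigma\in\mathrm{Seq}(G)\}$.

**Definition 2.3.** Let $N$ be total on $G$ and let $z\in G$.

- The *$G$-type* of $z$ consists of its kind and the function $r\mapsto\mathrm{st}_N(r,z)$ with domain $Q(G\cap[0,z])$.
- The *$G$-rank* of $z$ is the number of smaller elements of $G$ with the same $G$-type. The set of elements of rank $0$ is $R(G)$.
- The *twin* of $z$ is the element of $R(G)$ with the same $G$-type as $z$.
- The element $z$ is *generic in* $G$ iff $Q(G\cap[0,z])=Q(G)$.

**Lemma 2.4.** *Let $N$ be total on $G$.*

1. *The set $R(G)$ is finite, and almost all elements of $G$ are generic in $G$.*
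2. *Replacing generic entries of $\sigma\in\mathrm{Seq}(G)$ by their twins does not change the sequence of states of $N$ on $\sigma$.*
3. *The $G$-rank is computable uniformly from a program for $N$ and a decision procedure for $G$.*

**Proof.** There are finitely many types, and finitely many elements of $G$ suffice to reach all of $Q(G)$. This gives the first item. A generic element and its twin cause the same transition from every state in $Q(G)$, which gives the second. For the third, compute $Q(G\cap[0,z])$ by closing $\{0\}$ under the transitions on the finite set $G\cap[0,z]$. □

### 2.3. Synchronizing conjectures

In this section, "learns" refers to a fixed $\delta\in\{\mathbf{Ex},\mathbf{Bc}\}$. We start with two normal forms. The first uses the familiar fact that a map on a finite set has an idempotent power.

**Lemma 2.5.** *For each learner $M_0$ with $n$ states there is a learner $M$ with $n$ states which learns all nonempty languages learned by $M_0$, always ignores pauses, and satisfies*

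$$M(q,x)=(?,p)\ \Rightarrow\ M(p,x)=(?,p). \tag{2}$$

**Proof.** Keep the initial conjecture and let $M$ ignore pauses. For $x\in\mathbb N$, let

$$M(q,x)=\big(\mathrm{out}_{M_0}(q,x^{n!}),\ \mathrm{st}_{M_0}(q,x^{n!})\big),$$

where $x^{n!}$ consists of $n!$ copies of $x$.

Suppose $M(q,x)=(e,p)$. Since $n!\ge n$, the run of $M_0$ ends with a full traversal of a cycle through $p$. The length of this cycle divides $n!$. Hence $M(p,x)=(e,p)$ if the cycle issues a conjecture, and $M(p,x)=(?,p)$ otherwise. This proves (2). It also shows that immediately repeating a datum never changes the current conjecture of $M$.

On a text without pauses, $M$ simulates $M_0$ on a text with the same content, so it succeeds. Given any other text for a nonempty language, delete its pauses, and if the result is finite, repeat its last entry forever. Neither operation affects the success of $M$. □

Given such an $M$, we define its *tree learner* $H$, with the same initial conjecture. The states of $H$, called *nodes*, are the tuples $v=(q_0,\dots,q_i;j)$ where $q_0=0$, the $q_l$ are distinct states of $M$, and $0\le j\le i$. We say that $v$ *ends in* $q_i$. The start node is the *root* $o=(0;0)$. If $M(q_i,x)=(e,q)$, then

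$$H(v,x)=\begin{cases}
(e,(q_0,\dots,q_i,q;j')),&\text{if }q\notin\{q_0,\dots,q_i\};\\
(e,v),&\text{if }q=q_l\text{ with }l\ge j;\\
(?,v),&\text{if }q=q_l\text{ with }l<j.
\end{cases} \tag{3}$$

Here $j'=j$ if $e=\,?$, and $j'=i+1$ otherwise. So $j$ marks the latest change of node that issued a conjecture.

There are fewer than $3\cdot n!$ nodes. The learner $H$ ignores pauses, never returns to a node it has left, and visits at most $n$ nodes in any run.

**Lemma 2.6.** *For each $\sigma$ on which $H$ is defined there is a sequence $\hat\sigma$ with the same content such that the following hold.*

1. *If $\mathrm{st}_H(\sigma)=(q_0,\dots,q_i;j)$, then $M$ on $\hat\sigma$ visits all of $q_0,\dots,q_i$ and finishes in $q_i$.*
2. *$\mathrm{out}_M(\hat\sigma)=\mathrm{out}_H(\sigma)$.*
3. *$\widehat{\sigma x}$ extends $\hat\sigma x$.*

*In particular, $H$ learns every language that $M$ learns.*

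**Proof.** We use induction, starting from the empty sequence. Let $x_1,\dots,x_i$ be the data which caused the changes of node on $\sigma$. Consider a further entry $x$ and the three cases of (3).

In the first case, let $\widehat{\sigma x}=\hat\sigma x$.

In the second case, let $\widehat{\sigma x}=\hat\sigma\,x\,x_{l+1}\cdots x_i$. The added path leads $M$ from $q_l$ back to $q_i$, and it is silent because $l\ge j$.

In the third case, let $\rho$ be the part of $\hat\sigma$ after the step that added $q_l$ to the node, or all of $\hat\sigma$ if $l=0$. Let $\widehat{\sigma x}=\hat\sigma x\rho$. The sequence $\rho$ leads from $q_l$ to $q_i$. It includes the step that added $q_j$, which issues a conjecture. Hence $\mathrm{out}_M(\hat\sigma x\rho)=\mathrm{out}_M(\hat\sigma)$, as required.

If $T$ is a text for a language learned by $M$, the same induction shows that $H$ is defined on $T$. The union of the $\widehat{T[t]}$ is a text for the same language, and $H^*(T[t])=M^*(\widehat{T[t]})$. □

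A conjecture of $H$ is *issued at* the node which $H$ occupies after the step. It is an *entry conjecture* if the step changes the node and a *loop conjecture* otherwise. An initial conjecture other than $?$ counts as issued at the root. For $X\subseteq\mathbb N$, let

$$E_v(X)=\{e\in\mathbb N\mid\exists x\in X:H(v,x)=(e,v)\}.$$

A node $v$ is *safe* for $L$ iff $H(v,x)$ is defined for all $x\in L$ and every member of $E_v(L)$ is an index for $L$.

**Lemma 2.7 (Synchronization Lemma).** *There are uniformly computable finite sets $V_s(v,e)$, increasing in $s$ with union $V(v,e)$, and uniformly ce sets $V'(v,e)$, with the following properties.*

1. *If $e'\in E_v(V_s(v,e))$, then $V_t(v,e')=V_t(v,e)$ for all $t\ge s$.*
2. *If $X$ is $V(v,e)$ or $V'(v,e)$, then $V(v,e')=X$ for all $e'\in E_v(X)$.*
3. *If $v$ is safe for $L$, then $V(v,e)=L$ for all $e\in E_v(L)$, and $V'(v,e)=L$ for all indices $e$ for $L$.*

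**Proof.** Fix $v$. Call a finite set $F$ *coherent* iff $H(v,x)$ is defined for all $x\in F$ and $F\subseteq W_e$ for all $e\in E_v(F)$. The coherent sets can be enumerated effectively. Let $\mathcal F_s$ consist of those enumerated within $s$ steps.

Let $\sim_s$ be the least equivalence relation on $\mathbb N$ which, for each $F\in\mathcal F_s$, relates all members of $E_v(F)$. Let $V_s(v,e)$ be the union of those $F\in\mathcal F_s$ for which $E_v(F)$ meets the $\sim_s$-class of $e$. If $e'\in E_v(V_s(v,e))$, then $e'\sim_s e$. This gives item 1, and hence item 2 for $V$.

Suppose $v$ is safe for $L$ and $e\in E_v(L)$. If $F$ is coherent and $E_v(F)$ meets $E_v(L)$, then $F\subseteq L$, and so $E_v(F)\subseteq E_v(L)$. Thus the class of $e$ stays within $E_v(L)$, and $V(v,e)\subseteq L$. Conversely, every finite subset of $L$ is coherent and extends to a finite $F\subseteq L$ with $e\in E_v(F)$. So $V(v,e)=L$.

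To enumerate $V'(v,e)$, go through an enumeration $x_0,x_1,\dots$ of $W_e$. At $x_i$, wait for $H(v,x_i)$ to converge. If $E_v(\{x_i\})=\emptyset$, enumerate $x_i$ and continue. If $E_v(\{x_i\})=\{e'\}$, wait until $x_0,\dots,x_i$ have all appeared in $V(v,e')$, and from then on enumerate just $V(v,e')$.

If $E_v(V'(v,e))\ne\emptyset$, this last wait has ended, and $V'(v,e)=V(v,e')$. So item 2 for $V'$ follows from item 2 for $V$. Finally, let $v$ be safe for $L=W_e$. Then the procedure either runs through all of $L$ or switches to a set $V(v,e')=L$. This completes item 3. □

## 3. Bounded memory states learning (BMS)

This section proves our main theorem.

**Theorem 3.1.** *For all $n\ge1$, $k\ge0$ and $\delta\in\{\mathbf{Ex},\mathbf{Bc}\}$,*

$$\mathbf{TxtBMS}_n\delta\subseteq\bigcup_{m>0}\mathbf U_k\mathbf{TxtBMS}_m\delta\quad\Longleftrightarrow\quad k\ge n-2.$$

Necessity of the bound is Theorem 3.2, and sufficiency is Theorem 3.3. The case $n=1$ follows from the case $n=2$.

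**Theorem 3.2.** *For each $d\ge1$, there is a class of infinite languages in*

$$\mathbf{TxtBMS}_{d+2}\mathbf{Ex}\setminus\bigcup_{m>0}\mathbf U_{d-1}\mathbf{TxtBMS}_m\mathbf{Bc}.$$

**Proof.** We define a learner $M$ with states $0,1,\dots,d,\bot$. For each program, viewed as the transition function of a potential learner $N$, we reserve separate data of five kinds. With $e,l\in\mathbb N$, these are

- *names* $y(l)$, forming the set $Y$;
- *stops* $c(l)$, forming the set $C$;
- *switches* $s(i,e,l)$ of *level* $i\in\{1,\dots,d\}$, forming the set $S$;
- *tail elements* $b(e,l)$, forming the set $B$;
- *probes* $p(e)$.

Each datum effectively codes its kind, its arguments and the program. We suppress the program in the notation. Let $S_{i,e}=\{s(i,e,l)\mid l\in\mathbb N\}$ and $B_e=\{b(e,l)\mid l\in\mathbb N\}$. The sets $S_i$, $S_{<i}$ and $S_{\ge2}$ consist of the switches of the indicated levels.

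Intuitively, a name will force the first correct conjecture, because a stop might follow it. After that, switches will force wrong conjectures and tail elements will force correct ones.

Writing $R_i=R(G_i)$, we define the layers

$$G_0=Y,\qquad G_1=R_0\cup C\cup S_{\ge2},\qquad G_i=R_0\cup R_1\cup S_{<i}\cup B\quad(2\le i\le d).$$

Let $\mathrm{rk}_i$ be the function computed by the procedure of Lemma 2.4 for the $G_i$-rank, where membership in $G_i$ is tested using the earlier rank functions. For an arbitrary program these procedures may diverge, but they are partial computable uniformly in the program. By s-m-n, there is a total computable $g$ such that $W_{g(y)}=W_{\mathrm{rk}_0(y)}$ for every name $y$ on which $\mathrm{rk}_0$ converges.

The table gives $M(q,x)$ for $q=0$, for $q=j\in\{1,\dots,d\}$, and for $q=\bot$. A dash or a false condition means that $x$ is ignored. If a required rank is undefined, then $M$ diverges. Pauses and all other numbers are ignored.

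| $x$ | state $0$ | state $j$ | state $\bot$ |
|---|---|---|---|
| name | $(g(x),0)$ | – | $(g(x),\bot)$ if $\mathrm{rk}_0(x)>0$ |
| stop | $(?,\bot)$ | $(\mathrm{rk}_1(x),\bot)$ if $\mathrm{rk}_1(x)>0$ | – |
| $s(1,e,l)$ | $(e,1)$ | – | – |
| $s(i,e,l)$, $i\ge2$ | – | $(e,i)$ if $j<i$ and $\mathrm{rk}_1(x)>0$ | – |
| $b(e,l)$ | – | $(e,j)$ if $j=1$, or if $j\ge2$ and $\mathrm{rk}_j(x)>0$ | – |
| $p(e)$ | $(e,\bot)$ | $(e,\bot)$ | $(e,\bot)$ |

The initial conjecture is $?$. Let $\mathcal L$ be the class of infinite languages **Ex**-learned by $M$. Suppose $N$ **Bc**-learns $\mathcal L$ with any finite number of states, and consider only the data reserved for $N$. We will find a text for a member of $\mathcal L$ on which $N$ has at least $d$ U-shapes.

**Claim 1.** For each $i\le d$, the set $G_i$ is decidable, $N$ is total on $G_i$, and $\mathrm{rk}_i$ is defined on $G_i$.

*Proof of Claim 1.* We use induction on $i$. Decidability follows from the claim for the earlier layers. By Lemma 2.4, it then suffices to find a superset of $G_i$ in $\mathcal L$.

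For $i=0$, use KRT to get $W_e=Y\cup\{s(1,e,0)\}$. On the first occurrence of the switch, $M$ issues $e$ and enters state $1$, where it ignores all further data. No rank is needed.

For $i\ge1$, use KRT to get $W_e=G_i\cup\{p(e)\}$. On this language $M$ stays within $\{0,\dots,i-1,\bot\}$. For $i=1$ this holds because there is no switch of level $1$. For $i\ge2$ it holds because all switches of level at least $i$ in $G_i$ belong to $R_1$. Hence $M$ needs only the rank functions of earlier layers, and only on those layers. After the probe occurs, $M$ is in state $\bot$. There only the probe produces conjectures, since all names in $G_i$ belong to $R_0$. So $M$ converges to $e$. □ (for Claim 1)

Fix a $G_0$-type with infinitely many members, and let $y_e$ be its member of rank $e$. Fix a $G_1$-type containing infinitely many stops, and let $c_e$ be its member of rank $e$. Both sequences are computable, $y_0\in R_0$, $c_0\in R_1$, and $W_{g(y_e)}=W_e$.

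The state $r_0=\mathrm{st}_N(y_e)$ does not depend on $e$, and it belongs to $Q(G_1)$. All members of an infinite type are generic. Hence $\mathrm{st}_N(r_0,c_e)$ does not depend on $e$ either.

Call $\rho$ *$1$-suitable* iff $\rho\in\mathrm{Seq}(R_1\cap S)$. For $2\le i\le d$, call $\rho$ *$i$-suitable* iff it contains a switch of level $1$, $\mathrm{out}_N(r_0,\rho)$ is a number, and

$$\rho\in\mathrm{Seq}\big((R_1\cap S)\cup\{c_0\}\cup S_{<i}\cup(R_i\cap B)\big).$$

**Claim 2.** Let $e>0$ and let $A\subseteq S$ be finite. Then $W_e\in\mathcal L$ in each of the following cases.

- (a) $W_e=\{y_0\}\cup\mathrm{content}(\rho)\cup S_{1,e}$, where $\rho$ is $1$-suitable.
- (b) $W_e=\{y_e\}\cup\mathrm{content}(\rho)\cup S_{i,e}$, where $i\ge2$ and $\rho$ is $i$-suitable.
- (c) $W_e=\{y_e,c_0\}\cup A\cup B_e$.
- (d) $W_e=\{y_e,c_e\}\cup A\cup B_{e'}$ for some $e'$.

*Proof of Claim 2.* By Claim 1, all required ranks are defined. In case (a), the first element of $S_{1,e}$ takes $M$ to state $1$ with conjecture $e$, and everything after it is ignored.

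In the other cases the language contains a stop or a switch of level $1$, so $M$ leaves state $0$ on every text. If it leaves on a stop, its only conjecture on the entire text is $g(y_e)$. This conjecture is issued at least once and is correct. So suppose $M$ leaves state $0$ for state $1$.

In case (b), $M$ stays in $\{1,\dots,i-1\}$ until it reads an element of $S_{i,e}\setminus R_1$. This happens, as there are infinitely many such elements. It then issues $e$ and enters state $i$, where it ignores every element of the language.

In case (c), $M$ now ignores $c_0$ and eventually stays in one state $j\in\{1,\dots,d\}$. From then on it issues only $e$, and it does so on almost all elements of $B_e$.

In case (d), the stop $c_e$ is still to come. It takes $M$ to $\bot$ with conjecture $e$. Any later conjecture is $g(y_e)$, which is also correct. □ (for Claim 2)

**Claim 3.** Let $r=\mathrm{st}_N(r_0,\rho)$ for an $i$-suitable $\rho$. Then there is $\xi_{i,r}\in\mathrm{Seq}(S_i)$ with $\mathrm{out}_N(r,\xi_{i,r})\in\mathbb N$. For $i\ge2$, all its entries can be chosen generic in $G_1$.

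*Proof of Claim 3.* By KRT, infinitely many $e>0$ satisfy the equation in Claim 2(a) if $i=1$, or the one in Claim 2(b) if $i\ge2$. Choose two of them. For $i\ge2$, choose them so that all of $S_{i,e}$ is generic in $G_1$. This is possible because the sets $S_{i,e}$ are pairwise disjoint.

The two languages are different. They have texts consisting of a prefix, namely $y_0\rho$ or $y_e\rho$, followed by a listing of $S_{i,e}$. After both prefixes $N$ is in state $r$. It also has the same current conjecture after both: for $i=1$ the prefixes are equal, and for $i\ge2$ this conjecture is $\mathrm{out}_N(r_0,\rho)$. So $N$ must issue a conjecture on one of the two listings. □ (for Claim 3)

Fix one $\xi_{i,r}$ for each of the finitely many pairs $(i,r)$ covered by Claim 3. Let $A$ be the union of their contents. By KRT and Claim 2(c), there are infinitely many $e>0$ with

$$W_e=\{y_e,c_0\}\cup A\cup B_e\in\mathcal L.$$

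These languages are pairwise different, and the sets $B_e$ are pairwise disjoint. So we can fix such an $e$, with $L=W_e$, satisfying both of the following.

- All elements of $B_e$ are generic in each of $G_2,\dots,G_d$.
- Neither $\mathrm{out}_N(r_0,c_0)$ nor any $\mathrm{out}_N(r,\xi_{i,r})$ is an index for $L$.

**Claim 4.** $N^*(y_e)$ is an index for $L$.

*Proof of Claim 4.* By KRT and Claim 2(d), there is $f>0$ with

$$W_f=\{y_f,c_f\}\cup A\cup B_e\in\mathcal L.$$

Since $c_f\neq c_0$, we have $W_f\ne L$. Let $X$ list $A\cup B_e$. Lemma 2.2, applied to $y_ec_0X$ and $y_fc_fX$, shows that $N$ is silent on $X$ after $y_ec_0$. So $N^*(y_ec_0)$ is an index for $L$. By the choice of $e$, this conjecture was not issued on $c_0$. □ (for Claim 4)

We now build the text. Let $\alpha$ list $A\cap S_{\ge2}$, and let $\beta$ list $\{c_0\}\cup(A\cap S_1)$. Let $\alpha'$ result from $\alpha$ by replacing all entries by their twins in $R_1$. Then $\alpha'$ is $1$-suitable, and Lemma 2.4 applied to $y_0\alpha$ gives

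$$r_1:=\mathrm{st}_N(y_e\alpha)=\mathrm{st}_N(r_0,\alpha').$$

Let $\sigma_1=y_e$ and $\tau_1=y_e\,\alpha\,\xi_{1,r_1}$. The current conjecture of $N$ is correct for $L$ after $\sigma_1$ and wrong after $\tau_1$.

Let $2\le i\le d$, and suppose $\tau_{i-1}$ extends $\tau_1$ by elements of $\{c_0\}\cup(A\cap S_{<i})\cup B_e$. The sequence $\tau_{i-1}\,\beta\,b(e,0)\,b(e,1)\cdots$ is a text for $L$. So it has an initial segment $\sigma_i$, extending $\tau_{i-1}$, after which $N$ is correct. Write $\sigma_i=y_e\alpha\gamma$ and $r_i=\mathrm{st}_N(\sigma_i)$.

The sequence $y_0\alpha'\gamma$ lies in $\mathrm{Seq}(G_i)$ and also leads to $r_i$. Let $\gamma'$ result from $\gamma$ by replacing the tail elements by their twins in $R_i$. By Lemma 2.4, $r_i=\mathrm{st}_N(r_0,\alpha'\gamma')$. Moreover, $\alpha'\gamma'$ is $i$-suitable, because $\gamma'$ begins with $\xi_{1,r_1}$ and this is read from state $r_1$.

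Hence $\xi_{i,r_i}$ is defined, and its content lies in $A\cap S_i$. Let $\tau_i=\sigma_i\,\xi_{i,r_i}$. By the choice of $e$, the learner $N$ is wrong after $\tau_i$.

Finally, extend $\tau_d$ to a text for $L$. Along its initial segments $\sigma_1,\tau_1,\dots,\sigma_d,\tau_d$, the learner $N$ is alternately correct and wrong. So it has at least $d$ U-shapes. □

We turn to the matching upper bound.

**Theorem 3.3.** *For all $n\ge2$ and $\delta\in\{\mathbf{Ex},\mathbf{Bc}\}$,*

$$\mathbf{TxtBMS}_n\delta\subseteq\mathbf U_{n-2}\mathbf{TxtBMS}_{3\cdot n!}\,\delta.$$

*If the given learner is total, then so is the new one.*

**Proof.** Let $\mathcal L\in\mathbf{TxtBMS}_n\delta$. We assume $\emptyset\notin\mathcal L$ until the end of the proof. Let $M$ be a learner for $\mathcal L$ as in Lemma 2.5, and let $H$ be its tree learner.

Define $H'$ from $H$ by changing only the conjectures. A loop conjecture $e$ at $v$ becomes an index for $V(v,e)$. An entry conjecture $e$ at $v$ becomes an index for $V'(v,e)$. Both indices are computed from $v$ and $e$ by s-m-n. The initial conjecture is kept if all steps of $H$ are silent on some text for a member of $\mathcal L$. Otherwise it becomes $?$.

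We use three notions, where $L\in\mathcal L$.

- A node is *terminal* for $L$ iff, on some text for $L$, it is the last node at which $H$ issues a conjecture.
- A node $v\neq o$ is *reliable* for $L$ iff every conjecture that $H$ issues at $v$ on a sequence over $L$ is an index for $L$.
- A number $x$ is *harmless* iff $\mathrm{st}_M(0,x)=0$ or $M$ ignores $x$ in some state. This property is ce.

**Claim 1.** A node terminal for $L$ is safe for $L$. At a node reliable for $L$, every conjecture that $H'$ issues on a sequence over $L$ is an index for $L$.

*Proof of Claim 1.* If $v$ is reached on a sequence over $L$, then $H(v,x)$ is defined for all $x\in L$, since $H$ learns $L$.

Let the text $T$ witness that $v$ is terminal, and let $H(v,x)=(e,v)$ with $x\in L$ and $e\in\mathbb N$. Insert $x$ into $T$ directly after each point at which a conjecture is issued at $v$. This affects no other step. On the new text, $e$ is either the last conjecture or is issued infinitely often. So $W_e=L$, and $v$ is safe.

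A reliable node that is reached on a sequence over $L$ is safe as well. The second assertion therefore follows from item 3 of Lemma 2.7. □ (for Claim 1)

**Claim 2.** Suppose the root is terminal for $L$. Then all elements of $L$ are harmless, and there is a state $p\ne0$ such that every node ending in $p$ is reliable for $L$.

*Proof of Claim 2.* Let $T$ witness that the root is terminal. If $H$ never leaves the root on $T$, then $\mathrm{st}_M(0,x)=0$ for all $x\in L$. No other node is then reached on a sequence over $L$, so any $p\neq0$ will do.

Otherwise write $T=\sigma xT'$, where $H$ leaves the root on the displayed $x$. Every entry of $\sigma$ leads $M$ from $0$ to $0$, and $H$ is silent on $xT'$ from the root. By Lemma 2.6, there is an infinite sequence $X$ which begins with $x$, has the same content as $xT'$, and on which $M$ is silent from $0$.

Let $p=\mathrm{st}_M(0,x)\ne0$. By (2), $M$ is also silent on $X$ from $p$, and every entry of $X$ is ignored in some state. So all elements of $L$ are harmless.

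Suppose that, in the last step of $\tau\in\mathrm{Seq}(L)$, the learner $H$ issues $e$ at a node ending in $p$. Then $\sigma\hat\tau X$ is a text for $L$ on which the last conjecture of $M$ is $e$. Hence $W_e=L$. □ (for Claim 2)

**Claim 3.** If $L\in\mathcal L$ is finite and all its elements are harmless, then every node listing all $n$ states is reliable for $L$.

*Proof of Claim 3.* Suppose $H$ issues $e$ at such a node in the last step of $\tau\in\mathrm{Seq}(L)$. Then $M$ visits all its states on $\hat\tau$, and $\mathrm{out}_M(\hat\tau)=e$.

Insert each $x\in L$ into $\hat\tau$ as follows. If $M$ ignores $x$ in some state, insert $x$ at a visit to that state. Otherwise $\mathrm{st}_M(0,x)=0$, and we put $x$ at the beginning. Then append infinitely many pauses. The result is a text for $L$ on which the last conjecture of $M$ is still $e$. □ (for Claim 3)

We next modify the loop conjectures at the root so that they test for the consequences of Claim 2. Call a stage $s$ *confirmed* for $e$ iff the following two conditions hold.

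- All elements of $V_s(o,e)$ are harmless.
- There is a state $p\ne0$ such that, for every $\sigma\in\mathrm{Seq}(V_s(o,e))$ of length at most $s$, the learner $H'$ is defined on $\sigma$, and every conjecture $z$ it issues on $\sigma$ at a node ending in $p$ satisfies

$$V_s(o,e)\subseteq W_z\quad\text{and}\quad W_z^s\subseteq V(o,e). \tag{4}$$

Being confirmed is a ce property of $(s,e)$. So the sets

$$Z(e)=\bigcup\{V_s(o,e)\mid s\text{ is confirmed for }e\}$$

are uniformly ce. Let $N$ be like $H'$, except that a loop conjecture $e$ of $H$ at the root is replaced by an index for $Z(e)$ computed from $e$.

**Claim 4.** Let $L\in\mathcal L$. Suppose that the root is terminal for $L$, or that $Z(e)=L$ for some $e$. Then the following hold.

- (a) $Z(e')=L$ for all $e'\in E_o(L)$.
- (b) If $N$ visits $n$ nodes on a text $T$ for $L$, then at one of them, other than the root, all conjectures of $N$ on $T$ are indices for $L$.

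*Proof of Claim 4.* For (b), note that $N$ and $H'$ agree outside the root, and that every state $p\neq0$ is the end of a visited node other than the root.

*Case 1: The root is terminal for $L$.* Take $p$ from Claim 2. By Claim 1, all conjectures of $H'$ at nodes ending in $p$, on sequences over $L$, are indices for $L$. This gives (b). The root is safe for $L$, so $V(o,e')=L$ for every $e'\in E_o(L)$. Together with Claim 2, this shows that every stage is confirmed for $e'$, which gives (a).

*Case 2: $Z(e)=L$.* Let $e'\in E_o(L)$. Then $e'\in E_o(V_s(o,e))$ for some $s$ confirmed for $e$. By Lemma 2.7, $V_t(o,e')=V_t(o,e)$ for all $t\ge s$, and so $V(o,e')=V(o,e)$. Thus the same stages $t\ge s$ are confirmed for $e$ and $e'$, and $s$ is one of them. As the sets increase with the stage, $Z(e')=Z(e)$. This gives (a).

All elements of $Z(e)$ are harmless. So for finite $L$, assertion (b) follows from Claims 3 and 1, using the last visited node.

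For infinite $L$, infinitely many stages are confirmed for $e$. Hence $V(o,e)=L$, and a single $p$ witnesses infinitely many of these stages. Let $z$ be issued by $H'$ on $T$ at a node ending in $p$. Delete the pauses from the corresponding initial segment of $T$. For all large $s$, the result is a sequence over $V_s(o,e)$ of length at most $s$. So (4) holds for infinitely many $s$, and $W_z=L$. □ (for Claim 4)

Now let $T$ be a text for $L\in\mathcal L$. We first check that $N$ succeeds on $T$. Let $v$ be the last node at which $H$ issues a conjecture on $T$. It is terminal, and hence safe, for $L$.

By Lemma 2.7, or by Claim 4(a) if $v=o$, all loop conjectures of $N$ at $v$ on $T$ are correct. If there are none, the last conjecture of $H$ is a correct entry conjecture or a correct initial conjecture. In the first case its replacement is correct by Lemma 2.7. In the second case it has been kept. Finally, equal loop conjectures at $v$ have equal replacements, so syntactic convergence is preserved. Thus $N$ $\delta$-learns $\mathcal L$.

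Next we count the U-shapes on $T$. Observe that the hypothesis of Claim 4 holds whenever $N$ issues a correct conjecture at the root. For a loop conjecture this is immediate. If a kept initial conjecture is an index for $L$, then $L$ is the language for which it was kept, so the root is terminal for $L$.

By item 2 of Lemma 2.7 and by Claim 4(a), once $N$ issues a correct conjecture at a node, all its later conjectures at that node are correct. So each U-shape leads from the last conjecture at one node to the first conjecture at a later node.

Suppose there are at least $n-1$ U-shapes. Then $N$ visits $n$ nodes, its last conjecture at the root is correct, and it issues a wrong conjecture at every other visited node. This contradicts Claim 4(b). So there are at most $n-2$ U-shapes.

To handle the empty language, add a new start state which ignores pauses, and use an index for $\emptyset$ as the initial conjecture. On its first number $x$, the new learner outputs $N^*(x)$ and moves to $\mathrm{st}_N(x)$. It learns $\emptyset$ and has no additional U-shapes. It has at most $3\cdot n!$ states, and every step of the construction preserves totality. □

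Theorems 3.2 and 3.3 prove Theorem 3.1. Taking $d=k+1$ and $n=k+3$, we also obtain a strict hierarchy.

**Corollary 3.4.** *For all $k\ge0$ and $\delta\in\{\mathbf{Ex},\mathbf{Bc}\}$,*

$$\bigcup_{m>0}\mathbf U_k\mathbf{TxtBMS}_m\delta\ \subsetneq\ \bigcup_{m>0}\mathbf U_{k+1}\mathbf{TxtBMS}_m\delta.$$

*Every class in $\bigcup_{m>0}\mathbf{TxtBMS}_m\delta$ lies on some level of this hierarchy.*

## 4. Linear time learners and finite languages

The learner in Theorem 3.2, like the one used for (1) in [6], is partial. With about twice as many states, a very simple total learner forces the same number of U-shapes. For $d=1$ no additional state is needed.

**Theorem 4.1.** *For each $d\ge1$, there is a class $\mathcal L$ of languages with at most $2d+1$ elements which is **Ex**-learned by a linear time learner with $2d+1$ states and satisfies*

$$\mathcal L\notin\bigcup_{m>0}\mathbf U_{d-1}\mathbf{TxtBMS}_m\mathbf{Bc}.$$

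**Proof.** We divide $\mathbb N$ into *names* and *switches*, given respectively by

$$a(i,e)=(2d+1)e+2i\quad(0\le i\le d),\qquad s(i,e)=(2d+1)e+2i-1\quad(1\le i\le d).$$

Such a datum has *level* $i$ and *carries* $e$. The learner $M$ has states $0,\dots,d$ and $\bot_0,\dots,\bot_{d-1}$, and initial conjecture $?$. Its transitions, with $i>j$, are

$$\begin{aligned}
M(j,a(j,e))&=(e,j),& M(\bot_j,a(j,e))&=(e,\bot_j),\\
M(j,a(i,e))&=(?,\bot_j),& M(j,s(i,e))&=(e,i).
\end{aligned}$$

Everything else is ignored. A step requires only a division by a constant and a table lookup, so $M$ runs in linear time. Let $\mathcal L$ be the class of languages with at most $2d+1$ elements that $M$ **Ex**-learns.

**Claim 1.** Let $L$ consist of one name of each level $0,\dots,h$ and one switch of each level $1,\dots,w$. Then $L\in\mathcal L$ in both of the following cases.

- (a) $w\le h$, and the names of level at most $w$ carry indices for $L$.
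- (b) $w=h+1$, and the names of level below $h$ and the switch of level $w$ carry indices for $L$.

*Proof of Claim 1.* On a text for $L$, the learner $M$ ends in $j$ or $\bot_j$ for some $j\le w$. Suppose $j\le h$. The name of level $j$ was not read in a state $j'<j$, as this would have led to $\bot_{j'}$. So it is read after $M$ reaches $j$. From that point on it is the only datum that produces a conjecture, and $M$ converges to the index it carries. This proves (a).

In case (b), $M$ ends either in some $\bot_j$ with $j<h$, where the same argument applies, or in $w$. If it ends in $w$, its last conjecture is the index carried by the switch of level $w$. □ (for Claim 1)

Let $N$ **Bc**-learn $\mathcal L$. By ORT, there is a 1-1 computable $g$ with the following property for all $i<d$, all states $r$ of $N$ and all $l$. Write $x_l=a(i,g(i,r,l))$. If $N(r,x_{l'})$ is defined for all $l'\le l$, then

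$$W_{g(i,r,l)}=W_k,\quad\text{where }k=\mathrm{card}\{l'<l\mid \mathrm{st}_N(r,x_{l'})=\mathrm{st}_N(r,x_l)\}. \tag{5}$$

**Claim 2.** For each $i<d$ there are a 1-1 computable sequence $a_i(e)$ of names of level $i$, and a finite sequence $\xi_{i+1}$ consisting of a switch $s_{i+1}$ of level $i+1$ followed by pauses, with the following properties. Let $\pi_0(e)$ be empty and let $\pi_{i+1}(e)=\pi_i(e)\,a_i(e)\,\xi_{i+1}$.

- The name $a_i(e)$ carries an index for $W_e$.
- The state $r_i=\mathrm{st}_N(\pi_i(e)\,a_i(e))$ does not depend on $e$.
- $\mathrm{out}_N(r_i,\xi_{i+1})\in\mathbb N$.

*Proof of Claim 2.* Suppose the claim holds below $i$. Then neither $r=\mathrm{st}_N(\pi_i(e))$ nor $N^*(\pi_i(e))$ depends on $e$. For every name $x$ of level $i$, KRT and Claim 1(b) give infinitely many $e$ with

$$W_e=\mathrm{content}(\pi_i(e))\cup\{x,s(i+1,e)\}\in\mathcal L. \tag{6}$$

In particular, $N(r,x)$ is defined. Choose a state $r_i$ to which infinitely many of the names $x_l=a(i,g(i,r,l))$ lead from $r$. List these names, in order of $l$, as $a_i(0),a_i(1),\dots$. By (5), the first two properties hold.

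Now take $x=a_i(0)$ and two values of $e$ satisfying (6). The two languages are different, but $N$ has the same state $r_i$ and the same current conjecture after the two prefixes $\pi_i(e)x$. So for one of these $e$, it issues a conjecture on $s(i+1,e)\#\#\cdots$ from $r_i$. A sufficiently long initial segment serves as $\xi_{i+1}$. □ (for Claim 2)

Let $a_d(e)=a(d,e)$. By KRT and Claim 1(a), infinitely many $e$ satisfy

$$W_e=\mathrm{content}(\pi_d(e)\,a_d(e))\in\mathcal L,$$

and these languages are pairwise different. For $i<d$, let $X_i=s_{i+1}\cdots s_d\#\#\cdots$. Fix such an $e$, with $L=W_e$, satisfying both of the following.

- No $\mathrm{out}_N(r_i,\xi_{i+1})$ is an index for $L$.
- There are no $i<d$ and state $r$ such that $\mathrm{out}_N(r,X_i[t])$ is an index for $L$ for almost all $t$.

These conditions exclude only finitely many languages.

Let $i<d$ and $\eta=a_{i+1}(e)\cdots a_d(e)$. By KRT and Claim 1(a), there are two values of $f$ with

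$$W_f=\mathrm{content}(\pi_i(f)\,a_i(f)\,\eta)\in\mathcal L.$$

The two languages are different, since $a_i$ is 1-1. By Lemma 2.2, $N$ is silent on $\eta\#\#\cdots$ from $r_i$.

Consider the text $\pi_i(e)\,a_i(e)\,\eta\,X_i$ for $L$. We have just seen that $N$ is silent on the part $\eta$. By the second condition on $e$, it is silent on $X_i$ as well. Hence $N^*(\pi_i(e)\,a_i(e))$ is an index for $L$. By the first condition, $N^*(\pi_{i+1}(e))$ is not.

This holds for every $i<d$. So $N$ has at least $d$ U-shapes on the text $\pi_d(e)\,a_d(e)\,\#\#\cdots$ for $L$. □

## 5. Some known results and open problems

Table 1 shows how many U-shapes a class learnable with $n$ states can force on all learners with a bounded number of states. In the last column, the class must be learnable with $n$ states by a total learner.

**Table 1.** Number of unavoidable U-shapes.

| States | Previously known | Theorem 3.1 | Total learners (Theorems 3.3 and 4.1) |
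|---|---|---|---|
| $n\le2$ | $0$ [3] | $0$ | $0$ |
| $n=3$ | at least $1$ [6] | $1$ | $1$ |
| $n\ge4$ | at least $1$ [6] | $n-2$ | between $\lfloor (n-1)/2\rfloor$ and $n-2$ |

Two questions remain open. The first is the exact value in the last column for $n\ge4$. The second is how many states are needed to attain $n-2$ U-shapes. For $n=2$ no additional state is needed [3], while our general construction uses up to $3\cdot n!$ states.
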